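# What the spectra of the Hermitian and skew-Hermitian parts determine about minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several conditions for the non-stagnation of GMRES compare the eigenvalues of the symmetric part of the matrix with those of its skew-symmetric part. We ask how much these two spectra determine. Given compact real sets $E$ and $F$, consider all matrices $A=H+iK$, where $H$ and $K$ are Hermitian with eigenvalues in $E$ and $F$. The order and the multiplicities are free, and no definiteness is assumed. We prove that for every polynomial $p$, the norm of $p(A)$ is at most an absolute (though large) constant times its largest value on the $2\times2$ matrices of the class. If the class contains no singular matrix, this determines its worst-case GMRES residual at every step, up to the same constant. For $p$ of degree $k$, it also bounds $\|p(A)\|$ by $O(\sqrt k)$ times the maximum of $|p|$ over all eigenvalues occurring in the class, and the exponent $1/2$ is best possible. Finally, if the origin is interior to the rectangle spanned by $E$ and $F$, the longest stagnation on nonsingular matrices of the class is one step, three steps, or unbounded, according to an explicit criterion.

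## 1. Introduction

A minimal residual method for $Ax=b$, such as GMRES [16], produces at step $k$ a residual with
$$\|r_k\|=\min_{p\in\mathcal P_k}\|p(A)r_0\|,$$
where $\mathcal P_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$. It stagnates for $k$ steps if $\|r_k\|=\|r_0\|\ne0$, that is, if
$$r_0^*A^jr_0=0,\qquad j=1,\dots,k. \tag{1.1}$$

The eigenvalues of $A$ cannot exclude this behavior [10], but those of its Hermitian part $H$ and its skew-Hermitian part $S=iK$ can. If $H$ is definite, every step makes progress [7]. For indefinite $H$, Simoncini and Szyld [18] used the fact that the Hermitian part of $A^2$ is $H^2-K^2$. They showed that two steps make progress if all eigenvalues of $H$ are larger in modulus than all those of $S$, or the other way around.

This suggests asking for the best statement about convergence that can be made from the two spectra. For nonempty compact sets $E,F\subset\mathbb R$, let $\mathcal A=\mathcal A(E,F)$ be the class of all matrices, of any order, of the form
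$$A=H+iK,\qquad H=H^*,\quad K=K^*,\quad \sigma(H)\subset E,\quad\sigma(K)\subset F .$$
Wielandt [20] found the set $\mathcal W$ of all eigenvalues of such matrices. It is a rectangle from which one hyperbolic region is removed for each gap of $E$ or $F$. Eigenvalues alone do not bound $\|p(A)\|$, and $\mathcal W$ can be nonconvex, disconnected, or without interior.

Our main result is that, for every polynomial $p$ and every $A\in\mathcal A$,
$$\|p(A)\|\le C\max\{\|p(B)\| : B\in\mathcal A\text{ of order }2\}, \tag{1.2}$$
with an absolute constant $C$. In particular, $C$ does not depend on the number, size, or position of the gaps. From (1.2) we obtain two-sided bounds for the worst-case residual over $\mathcal A$ when $0\notin\mathcal W$, and we determine exactly when $\mathcal W$ is a spectral set for the class. A separate, elementary argument settles the length of stagnation when the origin is interior to the rectangle. The degrees two and four, which are the ones studied in [18], turn out to be the only finite thresholds.

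Section 2 describes $\mathcal W$ and reviews earlier work. The new results are proved in section 3. In section 4 we interpret them for real matrices and give a small explicit constant for the case of one wide gap.

Throughout, norms are Euclidean, $\operatorname{Re}M=(M+M^*)/2$, and $\operatorname{Im}M=(M-M^*)/(2i)$. Scalars stand for multiples of the identity, and inequalities between Hermitian matrices are in the semidefinite sense. We write $\|f\|_\Omega=\max_\Omega|f|$.

## 2. Preliminaries and related work

Let $\mathcal R=\operatorname{conv}E+i\operatorname{conv}F$. A *gap* of $E$ is a bounded component of $\mathbb R\setminus E$. For $x\in\operatorname{conv}E$, put
$$V_E(x)=(x-\min E)(\max E-x),\qquad v_E(x)=\begin{cases}(x-\alpha)(\beta-x),& x\text{ in a gap }(\alpha,\beta),\\ 0,&x\in E.\end{cases}$$
Each of these is the variance of a distribution with mean $x$ on at most two points of $E$. Since $rs/(r+s)$ increases with $r,s>0$, on the closure of a gap $(\alpha,\beta)$ we have
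$$v_E(x)\le\frac{\beta-\alpha}{\operatorname{diam}E}\,V_E(x). \tag{2.1}$$
Wielandt's region is
$$\mathcal W=\{x+iy\in\mathcal R:\ v_E(x)\le V_F(y),\ \ v_F(y)\le V_E(x)\}.$$

A gap $(\alpha,\beta)$ of $E$ defines a *vertical cell* $[\alpha,\beta]+i\operatorname{conv}F$, and a gap of $F$ defines a *horizontal cell* in the same way. For a cell $J$, let $c$ be its center, $2g$ the length of the gap, and $2h$ the length of the other side. Put
$$\gamma=g^2-h^2,\qquad\rho=(g^2+h^2)^{1/2},\qquad\mu=\min\{g,h\}.$$
The local coordinate is $\zeta(z)=z-c$ for a vertical cell and $\zeta(z)=-i(z-c)$ for a horizontal one. We suppress the dependence of these quantities on $J$.

If $A\in\mathcal A$, then $(\operatorname{Re}\zeta(A))^2\ge g^2$ and $(\operatorname{Im}\zeta(A))^2\le h^2$. The identity used in [18] gives
$$\operatorname{Re}\big(\zeta(A)^2\big)\ge\gamma . \tag{2.2}$$
A point $z\in\mathcal R$ is in $\mathcal W$ exactly when $\operatorname{Re}(\zeta(z)^2)\ge\gamma$ for all cells. Hence $\sigma(A)\subset\mathcal W$. Conversely, every point of $\mathcal W$ is an eigenvalue of a member of $\mathcal A$. This is the $1\times1$ case of the next lemma; see [12], [20] for that case.

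**Lemma 2.1.** *Let $M$ be a matrix with $\sigma(\operatorname{Re}M)\subset\operatorname{conv}E$ and $\sigma(\operatorname{Im}M)\subset\operatorname{conv}F$. Suppose that a number $d$ satisfies $v_E(x)\le d\le V_E(x)$ for all $x\in\sigma(\operatorname{Re}M)$ and $v_F(y)\le d\le V_F(y)$ for all $y\in\sigma(\operatorname{Im}M)$. Then $M$ is the leading block of a block upper triangular member of $\mathcal A$.*

*Proof.* For $x\in\sigma(\operatorname{Re}M)$, a mixture of the two distributions above has mean $x$ and variance $d$. So there are a diagonal matrix $D$ with diagonal entries in $E$ and a unit vector $u$ such that $u^*Du=x$ and $\|(D-x)u\|^2=d$. Take the direct sum over the eigenvalues of $\operatorname{Re}M$, and do the same for $\operatorname{Im}M$. After padding and changes of orthonormal basis, we obtain Hermitian matrices of equal order,
$$\begin{bmatrix}\operatorname{Re}M&P^*\\P&*\end{bmatrix},\qquad\begin{bmatrix}\operatorname{Im}M&Q^*\\Q&*\end{bmatrix},\qquad P^*P=Q^*Q=dI,$$
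with spectra in $E$ and $F$. Choose a unitary $U$ with $UQ=iP$, and conjugate the second matrix by $I\oplus U$. The first matrix plus $i$ times the second then has lower left block zero. ∎

For $-1\le t\le1$, let
$$B(g,h,t)=g\begin{bmatrix}1&0\\0&-1\end{bmatrix}+ih\begin{bmatrix}t&\sqrt{1-t^2}\\\sqrt{1-t^2}&-t\end{bmatrix}.$$
This matrix is unitarily similar to its negative, and its square is the scalar $g^2-h^2+2ight$. The Frobenius norm and the triangle inequality give
$$\big(|a_0|^2+(g^2+h^2)|a_1|^2\big)^{1/2}\le\|a_0+a_1B(g,h,t)\|\le|a_0|+(g+h)|a_1| . \tag{2.3}$$

Let $\mathcal B\subset\mathcal A$ consist of the matrices $B_J(t)=\zeta^{-1}(B(g,h,t))$, for all cells $J$ and $|t|\le1$, and of the matrices $zI_2$ with $z\in E+iF$. For an entire function $f$, define the submultiplicative seminorm
$$N(f)=\sup_{B\in\mathcal B}\|f(B)\| .$$
In each cell we split $f$ into even and odd parts,
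$$f(z)=f_0(\zeta^2)+\zeta f_1(\zeta^2),\qquad\zeta=\zeta(z),$$
with $f_0,f_1$ entire. In the plane of $w=\zeta^2$ we use the parabolic arcs
$$\Pi_\eta:\quad w_\eta(t)=\gamma+\eta(1-t^2)+2ight,\qquad-1\le t\le1,$$
for real $\eta$. They all have the same endpoints. By (2.3),
$$|f_0|\le N(f)\quad\text{and}\quad\rho|f_1|\le N(f)\qquad\text{on }\Pi_0 . \tag{2.4}$$

**Lemma 2.2.** *For every entire $f$, $\|f\|_{\mathcal W}\le N(f)$.*

*Proof.* The maximum is attained at some $z=x+iy\in\partial\mathcal W$. There one of the two defining inequalities is an equality. This follows from continuity if $z$ is interior to $\mathcal R$, and from $V_E(x)V_F(y)=0$ otherwise. Suppose that $v_E(x)=V_F(y)$; the other case is symmetric. If $x\in E$, then $V_F(y)=0$ and $z\in E+iF$. Otherwise $z$ lies in a vertical cell $J$ and $\zeta(z)^2=w_0(t)$ for some $|t|\le1$, so $z$ is an eigenvalue of $B_J(t)$. ∎

We call $\Omega$ a spectral set for $A$ with constant $\kappa$ if $\|p(A)\|\le\kappa\|p\|_\Omega$ for all polynomials. Following [2], [4], [6], it was proved in [11], [13] that the field of values $\mathcal F(A)$ of every matrix satisfies
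$$\|p(A)\|\le2\|p\|_{\mathcal F(A)} . \tag{2.5}$$
This covers our problem when $E$ and $F$ are intervals. The resulting GMRES bounds on $\mathcal R$ are studied in [19]. They ignore the gaps and give no information if $0\in\mathcal R$.

Crouzeix and Greenbaum [3] remove disks from $\mathcal F(A)$, with a constant that increases with each disk removed; see [1] for an application to saddle point problems. More general domains are treated in [3], [15], assuming a lower bound for the double layer kernel on the boundary. Spectral sets defined by one polynomial in $A$ appear in [14], together with decompositions like the one into $f_0$ and $f_1$. We know of no earlier bound of this kind for $\mathcal W$.

As for stagnation, Grcar [8] observed that (1.1) is impossible if $\operatorname{Re}q(A)$ is definite for some $q$ of degree at most $k$ with $q(0)=0$. The choices $z^2$, $z^4$ and $z^2+\alpha z$ appear in [18], and shifted quadratics are developed further in [17].

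## 3. The new bounds

We first state the main result, which implies (1.2).

**Theorem 3.1.** *There is an absolute constant $C\le10^5$ such that, for all nonempty compact $E,F\subset\mathbb R$, all $A\in\mathcal A(E,F)$ and all entire $f$,*
$$\|f(A)\|\le C\,N(f).$$

The proof uses four lemmas. The first allows us to discard any term whose adjoint commutes with $A$. It is a variant of the lemma of Lorist and Schwenninger [13], and the argument is theirs.

**Lemma 3.2.** *Let the matrix $T$ have bounded powers. Suppose that, for each $n\ge1$, $G_n$ commutes with $T$ and $\|T^n+G_n^*\|\le s$. Then $\|T\|\le s+1$.*

*Proof.* Assume $\tau=\|T\|>1$, and take a unit vector $x$ with $T^*Tx=\tau^2x$. Put $S_n=T^{*n}+G_n$, $y_n=T^{*n}x$, and $m_n=\operatorname{Re}x^*T^nG_nx$. The sequence $m_n$ is bounded, and by commutativity
$$m_n=\operatorname{Re}y_n^*S_nx-\|y_n\|^2\quad(n\ge1),\qquad m_{n+1}=\operatorname{Re}y_n^*S_{n+1}Tx-\tau^2\|y_n\|^2\quad(n\ge0).$$
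Thus $\tau m_n-m_{n+1}\ge(\tau^2-\tau)\|y_n\|^2-2\tau s\|y_n\|\ge-\tau s^2/(\tau-1)$, and
$$\tau s-\tau^2\ge m_1=\sum_{n\ge1}\tau^{-n}(\tau m_n-m_{n+1})\ge-\frac{\tau s^2}{(\tau-1)^2}.$$
Hence $\tau-s\le s^2/(\tau-1)^2$, which is false if $\tau>s+1$. ∎

The second lemma is a square function estimate of a standard kind. Let $\varphi(z)=\int_0^1e^{-tz}dt=(1-e^{-z})/z$. If $\operatorname{Re}Z\ge0$, then
$$\|\varphi(Z)\|\le\min\{1,\,2/r\},\qquad r=\operatorname{dist}\big(0,\mathcal F(\operatorname{Im}Z)\big). \tag{3.1}$$

**Lemma 3.3.** *If $0\le\operatorname{Re}Z\le1$ and $T$ commutes with $Z$, then $\|T\|\le4\sup_{\xi\in\mathbb R}\|T\varphi(Z-i\xi)\|$.*

*Proof.* Let $s$ be the supremum. For $t\ge0$ we have $e^{-t}\|v\|\le\|e^{-tZ}v\|\le\|v\|$. Moreover, $\varphi(z)^2=\int_0^2\min\{t,2-t\}e^{-tz}dt$. By Plancherel's theorem,
$$\|Tv\|^2\int_0^2\min\{t,2-t\}^2e^{-2t}dt\le\int_{\mathbb R}\|\varphi(Z-i\xi)^2Tv\|^2\frac{d\xi}{2\pi}\le s^2\int_{\mathbb R}\|\varphi(Z-i\xi)v\|^2\frac{d\xi}{2\pi}\le s^2\|v\|^2 .$$
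By Jensen's inequality, the first integral is at least $\frac23e^{-2}>\frac1{16}$. ∎

We next make some reductions. If $E$ and $F$ are replaced by their closed $\delta$-neighborhoods, each member of the new set $\mathcal B$ is within $2\delta$ of a member of the old one. Letting $\delta\to0$, we see that it suffices to prove Theorem 3.1 when *$E$ and $F$ are finite unions of intervals of positive length*. After a translation, a scaling, and possibly multiplication by $-i$, we may also take
$$\mathcal R=[-\ell,\ell]+i[-1,1],\qquad\ell\ge1 .$$
These assumptions hold until the end of the proof. Call $A\in\mathcal A$ *strict* if $\sigma(H)$ and $\sigma(K)$ lie in the interiors of $E$ and $F$. Every member of $\mathcal A$ is a limit of strict ones.

The third lemma is the central estimate.

**Lemma 3.4.** *Let $A$ be strict and $f$ entire. For each cell choose $0<\eta_J\le\mu^2$, and set*
$$\beta_J(f)=\sqrt{gh}\,\bigg[\|f_1\|_{\Pi_0}+\frac{\mu}{\sqrt{\eta_J}}\Big(\int_{-1}^1|f_1(w_{\eta_J}(t))|^2dt\Big)^{1/2}\bigg].$$
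*Then there is a matrix $G$ commuting with $A$ such that*
$$\|f(A)+G^*\|\le4N(f)+2\Big(\sum_J\beta_J(f)^2\Big)^{1/2}.$$

*Proof.* Write $M\equiv M'$ if $(M-M')^*$ commutes with $A$. Let $\Gamma_J$ consist of the two sides of $J$ that run along its gap. These sets are disjoint parts of $\partial\mathcal R$, and the remaining part $\Gamma_0$ lies in $E+iF$. With $R(z)=(z-A)^{-1}$ and the positive orientation of $\partial\mathcal R$, put
$$T_J=\frac1{2\pi i}\int_{\Gamma_J}f(z)R(z)\,dz,\qquad M_J=2\operatorname{Re}\frac1{2\pi i}\int_{\Gamma_J}R(z)\,dz,$$
including $J=0$. Then $\sum T_J=f(A)$ and $\sum M_J=2I$. If $n$ is the outer unit normal, $M_J$ is the integral over $\Gamma_J$, with respect to arc length, of the double layer kernel of [6],
$$\tfrac1\pi\operatorname{Re}(nR(z))=\tfrac1\pi R(z)\operatorname{Re}\big(\bar n(z-A)\big)R(z)^*\ge0 . \tag{3.2}$$
Put $|u|_J=(u^*M_Ju)^{1/2}$. Integrating $f$ against (3.2) over $\Gamma_0$ gives $T_0'\equiv T_0$ with $|u^*T_0'v|\le N(f)|u|_0|v|_0$. For each cell we shall find $T_J'\equiv T_J$ such that
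$$|u^*T_J'v|\le\Big(2N(f)|u|_J+\tfrac2{\sqrt\pi}\beta_J(f)\|u\|\Big)|v|_J . \tag{3.3}$$
The lemma follows by summing and applying the Cauchy–Schwarz inequality.

Fix $J$, and use its local coordinate, writing $A=H+iK$ for $\zeta(A)$. Then
$$X=H^2-g^2>0,\qquad Y=h^2-K^2>0,$$
so $Q(w)=(A^2-w)^{-1}$ is analytic for $\operatorname{Re}w\le\gamma$. The map $z\mapsto z^2$ takes both sides $\pm([-g,g]+ih)$ onto $\Pi_{-g^2}$. Combine the points $z$ and $-z$ in the integral, and then move the contour. This gives
$$T_J=\frac1{2\pi i}\int_{\Pi_{-\eta}}(f_0+f_1A)Q\,dw,\qquad M_J=2\operatorname{Re}\frac1{2\pi i}\int_{\Pi_{-\eta}}Q\,dw,\qquad0\le\eta\le g^2 . \tag{3.4}$$

Take first $\eta=0$. The matrices $P(t)=\frac{2gh}\pi\operatorname{Re}Q(w_0(t))$ are positive semidefinite and have integral $M_J$. With all functions evaluated at $w_0(t)$,
$$T_J\equiv\int_{-1}^1(f_0+f_1A)P\,dt-AD^*,\qquad D=\frac{gh}\pi\int_{-1}^1\overline{f_1}\,Q\,dt . \tag{3.5}$$
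By (3.2),
$$|u|_J^2=\frac1\pi\sum_\pm\int_{-g}^g\|(h\mp K)^{1/2}R(x\pm ih)^*u\|^2dx .$$
Since $R(z)^*A^*=\bar zR(z)^*-I$, it follows that $|A^*u|_J\le\rho|u|_J+2\sqrt{gh/\pi}\,\|u\|$. Together with (2.4) and the Cauchy–Schwarz inequality, this gives
$$\Big|u^*\!\int_{-1}^1(f_0+f_1A)P\,dt\;v\Big|\le\Big(2N(f)|u|_J+2\sqrt{gh/\pi}\,\|f_1\|_{\Pi_0}\|u\|\Big)|v|_J . \tag{3.6}$$

It remains to treat $AD^*$. Now let $\eta=\eta_J$, $Q_t=Q(w_{-\eta}(t))$, and $\nu_t=gh-i\eta t$, so that $w_{-\eta}'(t)=2i\nu_t$ and $|\nu_t|\le\sqrt2\,gh$. On $\Pi_0$, the function $\overline{f_1}$ agrees with the entire function $\overline{f_1(2\gamma-\bar w)}$. Moving the contour to $\Pi_{-\eta}$, we obtain
$$D^*=\frac1\pi\int_{-1}^1f_1(w_\eta(t))\,\bar\nu_t\,Q_t^*\,dt .$$
Let $(s_1,s_2)=(1,t)$ if $g\le h$, and $(s_1,s_2)=(t,1)$ otherwise. Define
$$L_t=\frac{s_1}gH-\frac{s_2}hK=\lambda_tA+\bar\lambda_tA^*,\qquad\lambda_t=\frac12\Big(\frac{s_1}g+i\frac{s_2}h\Big).$$
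Then $|\lambda_t|\ge1/(2\mu)$. Because $A^*Q_t^*\equiv0$,
$$AD^*\equiv D':=\frac1\pi\int_{-1}^1f_1(w_\eta(t))\,\frac{\bar\nu_t}{\lambda_t}\,L_tQ_t^*\,dt .$$

We have $s_1s_2=t$, $s_1^2+s_2^2=1+t^2$, and $\eta\le g^2$. Therefore
$$\begin{aligned}\frac1{gh}\operatorname{Re}\big(\bar\nu_t(A^2-w_{-\eta}(t))\big)&=X+Y+\eta(1+t^2)-\frac{\eta t}{gh}(HK+KH)\\&=\eta L_t^2+\Big(1-\frac{\eta s_1^2}{g^2}\Big)X+\Big(1+\frac{\eta s_2^2}{h^2}\Big)Y\ \ge\ \eta L_t^2 .\end{aligned}$$
Multiply by $Q_t$ on the left and by $Q_t^*$ on the right, and use (3.4):
$$|v|_J^2=\frac2\pi\int_{-1}^1v^*\operatorname{Re}(\nu_tQ_t)v\,dt\ge\frac{2gh\eta}\pi\int_{-1}^1\|L_tQ_t^*v\|^2dt .$$
By the Cauchy–Schwarz inequality,
$$\|D'v\|\le2\mu\sqrt{\frac{gh}{\pi\eta}}\Big(\int_{-1}^1|f_1(w_\eta(t))|^2dt\Big)^{1/2}|v|_J .$$
With (3.5) and (3.6), this proves (3.3). ∎

To use Lemma 3.4 we must control $f_1$ to the right of $\Pi_0$. For a vertical cell put $\theta_J=2g/\operatorname{diam}E$, and for a horizontal cell put $\theta_J=2g/\operatorname{diam}F$. Let $\theta_E$ and $\theta_F$ be the largest values of $\theta_J$ among vertical and horizontal cells, or zero if there is no such cell. Set
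$$\varepsilon_J=1-\theta_J\theta_F\ \ \text{(vertical)},\qquad\varepsilon_J=1-\theta_J\theta_E\ \ \text{(horizontal)},\qquad\varepsilon=1-\theta_E\theta_F .$$
These numbers are positive.

**Lemma 3.5.** *For $0\le\eta\le\varepsilon_J\mu^2/2$ and $|t|\le1$, there is a $2\times2$ matrix $B=B_J(\eta,t)$ with the following properties.*

1. *$B$ is the leading block of a block upper triangular member of $\mathcal A$, and $B_J(0,t)=B_J(t)$.*
2. *$\zeta(B)^2=w_\eta(t)$, $\|\zeta(B)\|\le g+h$, and $\mathcal F(B)\subset J$.*
3. *For $w=w_\eta(t)$ and every entire $f$,*
$$|f_0(w)|\le N(f),\qquad|w|^{1/2}|f_1(w)|\le N(f),\qquad\rho|f_1(w)|\le\sqrt2\,\|f(B)\| .$$

*Proof.* By symmetry, assume that $J$ is vertical. Put
$$U=\frac{\eta(1-t^2)}{\varepsilon_J},\qquad\tilde g=(g^2-\theta_J\theta_FU)^{1/2},\qquad\tilde h=(h^2-U)^{1/2}.$$
Both $\tilde g^2/g^2$ and $\tilde h^2/h^2$ are at least $(1+t^2)/2\ge\max\{|t|,1/2\}$. Hence $\tilde t=ght/(\tilde g\tilde h)$ lies in $[-1,1]$. Let $B=\zeta^{-1}(B(\tilde g,\tilde h,\tilde t))$. Since $\tilde g^2-\tilde h^2=\gamma+\eta(1-t^2)$, statement 2 holds.

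If $x$ is an eigenvalue of $\operatorname{Re}B$, then $v_E(x)=\theta_J\theta_FU$, and so $V_E(x)\ge\theta_FU$ by (2.1). If $y$ is an eigenvalue of $\operatorname{Im}B$, then $V_F(y)=U$, and so $v_F(y)\le\theta_FU$. Lemma 2.1 with $d=\theta_FU$ gives statement 1.

In particular, the eigenvalues $\zeta^{-1}(\pm\sqrt w)$ of $B$ lie in $\mathcal W$. The first two bounds in statement 3 now follow from Lemma 2.2. The last follows from (2.3) and $\tilde g^2+\tilde h^2\ge\rho^2/2$. ∎

*Proof of Theorem 3.1.* The argument has three steps.

*Step 1: interpolation.* For each cell choose $\eta_J\in[\varepsilon_J\mu^2/25,\ \varepsilon_J\mu^2/24]$ such that $0\notin\Pi_{12\eta_J}$. Let $\Lambda$ be the least number, not smaller than one, for which
$$\rho|f_1|\le\Lambda N(f)\quad\text{on }\Pi_{12\eta_J}$$
holds for all cells and all entire $f$. It is finite by the second bound in Lemma 3.5(3).

For $w$ between $\Pi_0$ and $\Pi_{12\eta_J}$, let $\Theta(w)$ be the sum of the base angles of the triangle with base $\Pi_0$ and apex $w$. This function is harmonic, and
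$$\Theta(w_\eta(t))=\arctan\frac{\eta(1+t)}{2gh}+\arctan\frac{\eta(1-t)}{2gh}\ \in\ \Big[\frac\pi4\frac\eta{gh},\ \frac\eta{gh}\Big].$$
If $N(f)\le1$, then $\log(\rho|f_1|)\le\frac{gh}{9\eta_J}\Theta\log\Lambda$ on both boundary arcs, by (2.4) and $3\pi>9$. The maximum principle gives $\rho|f_1|\le\Lambda^{1/9}$ on $\Pi_{\eta_J}$. By Lemma 3.5,
$$\|f(B_J(\eta_J,t))\|\le1+\sqrt2\,\Lambda^{1/9}\le3\Lambda^{1/9}\qquad\text{if }N(f)\le1 . \tag{3.7}$$

*Step 2: localization.* Define
$$Z_1(z)=\frac{1-iz}2,\qquad Z_2(z)=\frac12+\frac{z^2-\ell^2+1}{8\varepsilon\ell^2}.$$
Every point of $E$ is within $2\ell(1-\theta_E)\le2\varepsilon\ell$ of $\ell$ or $-\ell$. Hence $0\le\ell^2-H^2\le4\varepsilon\ell^2$, and similarly $0\le1-K^2\le4\varepsilon$. It follows that $0\le\operatorname{Re}Z_j(A)\le1$ for $j=1,2$ and all $A\in\mathcal A$.

Fix real $\xi_1,\xi_2$, and put $\phi_j=\varphi(Z_j-i\xi_j)$ and $\phi=\phi_1\phi_2$. Each $\phi_j$ has norm at most one at every member of $\mathcal A$, and therefore at every $B_J(\eta,t)$. We claim that
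$$\Big(\sum_J\beta_J(f\phi)^2\Big)^{1/2}\le625\,\Lambda^{1/9}\qquad\text{if }N(f)\le1 . \tag{3.8}$$

For a vertical cell, let $d_J$ be the distance from $x_0=-2\xi_1$ to its gap, and put $\omega_J=\min\{1,4/d_J\}$. For a horizontal cell put $\omega_J=1$. By (3.1), $\|\phi(B_J(\eta,t))\|\le\omega_J$.

A vertical cell has $h=1$. Its gap contains an interval of length $\min\{2g,1\}\ge2gh/\rho^2$ whose points are within $d_J+1$ of $x_0$. On this interval $\omega_J\le\min\{1,5/|x-x_0|\}$, and the square of the latter function has integral $20$ over $\mathbb R$. The horizontal cells have $h=\ell$, so for them $\sum gh/\rho^2\le\sum g/\ell\le1$. Altogether,
$$\sum_J\frac{gh}{\rho^2}\,\omega_J^2\le11 . \tag{3.9}$$

Put
$$\psi_J(t)=\|\phi(B_J(\eta_J,t))\|,\qquad I_J=\frac{gh}{\rho^2\varepsilon_J}\int_{-1}^1\psi_J(t)^2dt .$$
By (2.3), $\rho|(f\phi)_1|\le\omega_J$ on $\Pi_0$. By Lemma 3.5(3) and (3.7), $\rho|(f\phi)_1(w_{\eta_J}(t))|\le3\sqrt2\,\Lambda^{1/9}\psi_J(t)$. Since $\mu^2/\eta_J\le25/\varepsilon_J$,
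$$\beta_J(f\phi)^2\le2\,\frac{gh}{\rho^2}\,\omega_J^2+900\,\Lambda^{2/9}I_J . \tag{3.10}$$
By (3.9), the cells with $\varepsilon_J\ge1/2$ contribute at most $44$ to $\sum I_J$.

If $\varepsilon_J<1/2$, then $\theta_J>1/2$, so there is at most one such cell of each orientation. For such a cell, $\varepsilon_J=\varepsilon$, $\rho\ge\ell/2$, and $|c|\le\varepsilon\ell$. With $B=B_J(\eta_J,t)$, we have $(B-c)^2=\pm w_{\eta_J}(t)$ and
$$\|B^2-(B-c)^2\|\le2|c|(g+h)+|c|^2\le8\varepsilon\ell^2 .$$
Thus $\operatorname{Im}(Z_2(B)-i\xi_2)$ differs by at most one in norm from the scalar $s=\pm ght/(4\varepsilon\ell^2)-\xi_2$. By (3.1), $\psi_J(t)\le\min\{1,3/|s|\}$. Hence $\int\psi_J^2\,dt\le48\varepsilon\ell^2/(gh)$ and $I_J\le192$.

We conclude that $\sum I_J\le428$. Now (3.8) follows from (3.9) and (3.10), since $22+900\cdot428<625^2$.

*Step 3: conclusion.* Let $A$ be strict, $N(f)<1$, and $T=(f\phi)(A)$. By Lemma 2.2, the spectral radius of $T$ is less than one. For $n\ge1$, apply (3.8) with $f^n\phi^{n-1}$ in place of $f$. Lemma 3.4 gives $G_n$ commuting with $A$ such that $\|T^n+G_n^*\|\le4+1250\Lambda^{1/9}$. By Lemma 3.2, $\|T\|\le1255\Lambda^{1/9}$. This holds for all $\xi_1,\xi_2$, so two applications of Lemma 3.3 give
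$$\|f(A)\|\le20080\,\Lambda^{1/9}.$$
By continuity, the bound holds for every $A\in\mathcal A$.

The best constant $\kappa\ge1$ in the theorem for the present $E,F$ is therefore finite, and $\kappa\le20080\Lambda^{1/9}$. On the other hand, statements 1 and 3 of Lemma 3.5 give $\Lambda\le\sqrt2\,\kappa$. Hence $\kappa^{8/9}\le21000$, and $\kappa<10^5$. ∎

We can now compare $\|p(A)\|$ with the values of $p$ on Wielandt's region. Define
$$\chi=\sup_J\Big(\frac{g+h}{|g-h|}\Big)^{1/2}\in[1,\infty],$$
with $\chi=1$ if there are no cells. Thus $\chi=\infty$ exactly when a gap of one set has the same length as the convex hull of the other.

**Corollary 3.6.** *For $A\in\mathcal A$ and $p$ of degree at most $k$, where $k\ge1$,*
$$\|p(A)\|\le C\,N(p)\le3C\min\{\chi,\sqrt k\}\,\|p\|_{\mathcal W}. \tag{3.11}$$
*The region $\mathcal W$ is a spectral set for all of $\mathcal A$ with a common constant if and only if $\chi<\infty$. The least such constant lies between $\chi$ and $2C\chi$.*

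*Proof.* Let $\|p\|_{\mathcal W}\le1$, and fix a cell. The eigenvalues of $B_J(t)$ lie in $\mathcal W$, so $|p_0(w)|\le1$ and $|w||p_1(w)|^2\le1$ on $\Pi_0$. Since $|w_0(t)|\ge|\gamma|$, (2.3) gives $\|p(B_J(t))\|\le1+\chi$.

We also have $|w_0(t)|\ge\rho^2|t|$. Hence $r(t)=t\rho^2|p_1(w_0(t))|^2$ is a real polynomial of degree at most $k$, bounded by one on $[-1,1]$. Bernstein's inequality for the trigonometric polynomial $r(\sin\vartheta)$ gives $|r(t)|\le k|\arcsin t|\le\pi k|t|/2$. Therefore $(g+h)^2|p_1|^2\le\pi k$ on $\Pi_0$, and $\|p(B_J(t))\|\le1+\sqrt{\pi k}$. This proves the upper bounds.

For the lower bound, take $\delta>|\gamma|$ and $f=\zeta\,(\zeta^2-\gamma+\delta)^{-1/2}$. On $\mathcal W$ we have $\operatorname{Re}(\zeta^2-\gamma)\ge0$, and so $|f|\le1$. However,
$$\|f(B_J(0))\|=\frac{\|B(g,h,0)\|}{\sqrt\delta}=\frac{g+h}{\sqrt\delta}.$$
Approximate the second factor of $f$ uniformly by polynomials in $\zeta^2$, using Runge's theorem, and let $\delta\downarrow|\gamma|$. ∎

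**Example 3.7.** The exponent of $k$ in (3.11) cannot be lowered. Let $E=F=\{-1,1\}$. Then $\mathcal W$ consists of the diagonals of $\mathcal R$, on which $z^2=2it$ with $|t|\le1$. Let $T_n$ be the Chebyshev polynomial of odd degree $n$, and define $p(z)=z\,p_1(z^2)$ by $p_1(2it)=T_n(t)/t$. The degree of $p$ is $k=2n-1$. Since $|T_n(t)|\le\min\{1,n|t|\}$, we have $\|p\|_{\mathcal W}\le\sqrt{2n}$. On the other hand, $\|p(B(1,1,0))\|=2n$. The ratio is at least $\sqrt{k+1}$.

For minimal residual methods, define
$$\Phi_k=\sup_{A\in\mathcal A,\ r_0\ne0}\frac{\|r_k\|}{\|r_0\|},\qquad N_k=\min_{p\in\mathcal P_k}N(p),\qquad W_k=\min_{p\in\mathcal P_k}\|p\|_{\mathcal W}.$$
The last two are values of convex problems in $k$ complex variables, given explicitly by $E$ and $F$.

**Theorem 3.8.** *Suppose that $0\notin\mathcal W$, that is, all members of $\mathcal A$ are nonsingular. Then for every $k\ge1$,*
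$$W_k\le N_k\le\Phi_k\le C\,N_k\le3C\min\{\chi,\sqrt k\}\,W_k .$$
*In particular, $\lim\Phi_k^{1/k}=\lim W_k^{1/k}$. If $F=-F$, the same holds with the supremum restricted to real $A$ and $r_0$.*

*Proof.* Of the inequalities, only $N_k\le\Phi_k$ remains. We use a convexity argument, as in the normal case [9]. Consider the Hermitian forms $p\mapsto\|p(B)u\|^2$ on polynomials of degree at most $k$, where $B$ is in the closure of $\mathcal B$ and $\|u\|=1$. Their convex hull is compact. By the minimax theorem, some convex combination satisfies
$$\min_{p\in\mathcal P_k}\sum_ja_j\|p(B_j)u_j\|^2=N_k^2 .$$
Take $A=\bigoplus B_j$ and $r_0=(\sqrt{a_j}\,u_j)_j$. Then $\|r_0\|=1$ and $\|r_k\|=N_k$. The limit of $W_k^{1/k}$ exists because $W_{j+k}\le W_jW_k$.

Now identify $\mathbb C^n$ with $\mathbb R^{2n}$. Then $A$ becomes a real matrix unitarily similar to $A\oplus\bar A$, which lies in $\mathcal A$ if $F=-F$. For real $p$ the norm $\|p(A)r_0\|$ is unchanged, so the residual norm for the real system is at least $N_k$. ∎

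Our last theorem concerns exact stagnation. It does not depend on Theorem 3.1. The upper bound in its first case is Grcar's criterion with a shifted quadratic, as in [17], [18].

**Theorem 3.9.** *Let the origin be an interior point of $\mathcal R$. Let $k_*$ be the supremum of the numbers $k$ such that (1.1) holds for some nonsingular $A\in\mathcal A$ and some $r_0\neq0$. Then*
$$k_*=\begin{cases}1,&0\notin\mathcal W,\\3,&0\in\partial\mathcal W,\\\infty,&0\in\operatorname{int}\mathcal W.\end{cases}$$
*If $F=-F$, the same holds for real matrices and vectors.*

*Proof.* For a cell $J$, put $q(z)=\zeta(z)^2-\zeta(0)^2=\pm z(z-2c)$.

Suppose that $0\notin\mathcal W$. By (2.2), there is a cell with $\operatorname{Re}q(A)>0$ for all $A\in\mathcal A$, so $k_*\le1$. The diagonal matrix formed from the vertices of $\mathcal R$ has zero in its field of values, so $k_*=1$.

Suppose that $0\in\partial\mathcal W$. Since $V_E(0)$ and $V_F(0)$ are positive, the proof of Lemma 2.2 shows that $0$ is interior to a cell $J$ with $\zeta(0)^2=w_0(t_0)$ and $|t_0|<1$. Thus $\operatorname{Re}q(A)\ge0$ on $\mathcal A$. If (1.1) holds with $k=4$, then $r_0^*q(A)r_0=0$, and hence $q(A)^*r_0=-q(A)r_0$. Therefore
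$$0=r_0^*q(A)^2r_0=-\|q(A)r_0\|^2 .$$
As $A$ is nonsingular, $Ar_0=2cr_0$ with $c\ne0$. This contradicts $r_0^*Ar_0=0$, so $k_*\le3$.

The matrix $B_J(t_0)$ is not normal. Its eigenvalue $0$ is therefore a focus, and an interior point, of its elliptical field of values. For small $\delta>0$, the matrices $B_\pm=B_J(t_0\pm\delta)$ thus admit unit vectors $u_\pm$ with $u_\pm^*B_\pm u_\pm=0$. They are nonsingular, because $q(B_\pm)=\pm2igh\delta$. For $A=B_+\oplus B_-$ and $r_0=(u_+,u_-)$,
$$r_0^*Ar_0=r_0^*q(A)r_0=r_0^*Aq(A)r_0=0 .$$
Hence $k_*=3$.

Suppose that $0\in\operatorname{int}\mathcal W$. Given $k$, choose $2k+1$ equally spaced points $z_j$ on a circle in $\mathcal W$ centered at zero. The points $(z_j,\dots,z_j^k)\in\mathbb C^k\cong\mathbb R^{2k}$ are the vertices of a nondegenerate simplex with barycenter zero. So zero stays in their convex hull when the $z_j$ are perturbed slightly.

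Each $z_j$ is an eigenvalue of some $H+iK\in\mathcal A$. Append copies of a vertex of $\mathcal R$ until $H$ and $K$ each have rank at least half their order. Then $H+iUKU^*$ is nonsingular for some unitary $U$, namely one that makes the two parts commute and their kernels orthogonal. By real analyticity, it is nonsingular for a dense set of unitary $U$. Taking $U$ near $I$, we obtain a nonsingular $A_j\in\mathcal A$ with an eigenvalue $\tilde z_j$ near $z_j$ and a unit eigenvector $u_j$. Choose convex weights $a_j$ with $\sum_ja_j\tilde z_j^{\,m}=0$ for $m=1,\dots,k$. Then $A=\bigoplus A_j$ and $r_0=(\sqrt{a_j}\,u_j)_j$ satisfy (1.1).

Passing to real form, as in Theorem 3.8, preserves nonsingularity and (1.1). ∎

## 4. Discussion and further examples

Let $A=H+S$ be real, with $H$ indefinite and $S\ne0$, and take $E=\sigma(H)$ and $F=\sigma(-iS)$. Let $\lambda_-$ be the largest nonpositive eigenvalue of $H$, and $\lambda_+$ the smallest nonnegative one. Then $0\notin\mathcal W$ means that
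$$\|S\|^2<|\lambda_-|\,\lambda_+\qquad\text{or}\qquad\sigma_{\min}(S)^2>|\lambda_{\min}(H)|\,\lambda_{\max}(H). \tag{4.1}$$
The first condition is that of [18, Corollary 3.5], with the smaller of $|\lambda_-|$ and $\lambda_+$ replaced by their geometric mean. The second is the threshold found for orthogonal $S$ in [18, Example 3.9].

Theorem 3.9 shows that a longer restart cannot move these thresholds. If both inequalities in (4.1) are strictly reversed, there are real nonsingular matrices in the class on which stagnation lasts arbitrarily long. In the remaining borderline cases, four is the least restart length that excludes stagnation for all nonsingular members.

Under the first condition in (4.1), the gap $(\lambda_-,\lambda_+)$ is longer than $2\|S\|$. If only this gap is used, a direct argument gives a much better constant than Theorem 3.1.

**Proposition 4.1.** *Let $E$ have exactly one gap, of length $2g$, and let $F=[-h,h]$ with $0<h<g$. Then $\|p(A)\|\le2\chi\|p\|_{\mathcal W}$ for all $A\in\mathcal A$ and all polynomials $p$. In particular, if $0\notin\mathcal W$,*
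$$W_k\le\Phi_k\le2\Big(\frac{g+h}{g-h}\Big)^{1/2}W_k .$$

*Proof.* For the first assertion we may center the gap at zero, so that $\operatorname{Re}(A^2)\ge\gamma>0$. Let $\mathcal V_+$ and $\mathcal V_-$ be the invariant subspaces for the eigenvalues in the right and left half planes. They are complementary.

The restriction $A_+=H_++iK_+$ of $A$ to $\mathcal V_+$ satisfies $H_+^2\ge K_+^2+\gamma$. Hence $H_++itK_+$ has no eigenvalue on the imaginary axis for $0\le t\le1$, and so $H_+>0$. By monotonicity of the matrix square root, $H_+\ge(K_+^2+\gamma)^{1/2}$. Jensen's inequality gives
$$\mathcal F(A_+)\subset\{x+iy\in\mathcal R:\ x\ge(y^2+\gamma)^{1/2}\}\subset\mathcal W .$$
By (2.5), $p(A)$ has norm at most $2\|p\|_{\mathcal W}$ on $\mathcal V_+$, and likewise on $\mathcal V_-$.

We bound the angle between these subspaces by an analogue of the $\sin2\theta$ theorem [5]. Let $\Sigma=\operatorname{sign}H$ and $\sin2\vartheta=h/g$, with $0<\vartheta<\pi/4$. Put $G=\Sigma-\cos2\vartheta$. With respect to the eigenspaces of $\Sigma$, the diagonal blocks of $\operatorname{Re}(GA)$ are at least $(1\mp\cos2\vartheta)g$, and the off-diagonal block has norm at most $h$. Thus $\operatorname{Re}(GA)\ge0$.

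For $u\in\mathcal V_+$, the quadratic form of $G$ at $e^{-tA}u$ is then nonincreasing in $t$ and tends to zero. So $u^*Gu\ge0$, which means that $u$ makes an angle of at most $\vartheta$ with the positive eigenspace of $\Sigma$. Applying this to $-A$ gives the corresponding statement for $v\in\mathcal V_-$. Hence $|u^*v|\le(h/g)\|u\|\|v\|$, and
$$\|p(A)(u+v)\|^2\le4\Big(1+\frac hg\Big)\|p\|_{\mathcal W}^2\big(\|u\|^2+\|v\|^2\big)\le4\,\frac{g+h}{g-h}\,\|p\|_{\mathcal W}^2\,\|u+v\|^2 .$$
The bounds on $\Phi_k$ follow from this and Theorem 3.8. ∎

By Corollary 3.6, the constant $2\chi$ in the first assertion is within a factor of two of the best one.

**Example 4.2.** Let $E=[-2,-1]\cup[1,2]$ and $F=[-\frac45,\frac45]$. Then
$$\mathcal W=\{x+iy\in\mathcal R:\ x^2-y^2\ge\tfrac9{25}\},$$
and $W_k\le\Phi_k\le6W_k$ for every $k$. Let $A$ be the direct sum of $B(1,\frac45,0)$ and the vertices of $\mathcal R$. Then $\mathcal F(A)=\mathcal R$, so (2.5) predicts no progress. The numerical radius of $A^{-1}$ is $\frac{25}9$, so the disk about the origin removed in [3] has radius $\frac9{25}$. The remaining set surrounds the origin, and that bound predicts no progress either.

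Two limitations should be kept in mind. Our lower bounds concern the whole class, and a matrix of fixed order or with prescribed multiplicities may behave much better. Also, the value $10^5$ in Theorem 3.1 serves only to show that the constant is absolute. We do not know whether it can be replaced by $2$, as it can when there are no gaps.

## References

[1] Hao Chen and Chen Greif. GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin. arXiv:2505.07156, 2025.

[2] Michel Crouzeix. Numerical range and functional calculus in Hilbert space. *Journal of Functional Analysis*, 244:668–690, 2007.

[3] Michel Crouzeix and Anne Greenbaum. Spectral sets: numerical range and beyond. *SIAM Journal on Matrix Analysis and Applications*, 40:1087–1101, 2019. Updated in arXiv:2609.22460, 2026.

[4] Michel Crouzeix and César Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38:649–655, 2017.

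[5] Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

[6] Bernard Delyon and François Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bulletin de la Société Mathématique de France*, 127:25–41, 1999.

[7] Howard C. Elman. *Iterative methods for large sparse nonsymmetric systems of linear equations.* PhD thesis, Yale University, 1982.

[8] Joseph F. Grcar. Operator coefficient methods for linear equations. Technical Report SAND89-8691, Sandia National Laboratories, 1989.

[9] Anne Greenbaum and Leonid Gurvits. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing*, 15:348–358, 1994.

[10] Anne Greenbaum, Vlastimil Pták, and Zdeněk Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469, 1996.

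[11] S. Jin. The numerical range is a 2-spectral set. Preprints.org, 202607.1919, 2026.

[12] Chi-Kwong Li, Yiu-Tung Poon, and Nung-Sing Sze. Eigenvalues of the sum of matrices from unitary similarity orbits. *SIAM Journal on Matrix Analysis and Applications*, 30:560–581, 2008.

[13] Emiel Lorist and Felix L. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

[14] Olavi Nevanlinna. Lemniscates and K-spectral sets. *Journal of Functional Analysis*, 262:1728–1741, 2012.

[15] Mihai Putinar and Georgios Tsikalas. A general framework for universal bounds on the analytic functional calculus. arXiv:2611.01503, 2026.

[16] Yousef Saad and Martin H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, 7:856–869, 1986.

[17] Valeria Simoncini. On a non-stagnation condition for GMRES and application to saddle point matrices. *Electronic Transactions on Numerical Analysis*, 37:202–213, 2010.

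[18] Valeria Simoncini and Daniel B. Szyld. New conditions for non-stagnation of minimal residual methods. *Numerische Mathematik*, 109:477–487, 2008. Statement numbers refer to Report 07-4-17, April 2007.

[19] Nicole Spillane and Daniel B. Szyld. Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating. arXiv:2504.05723, 2025.

[20] Helmut Wielandt. On eigenvalues of sums of normal matrices. *Pacific Journal of Mathematics*, 5:633–638, 1955.
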